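# The Price of a Fixed Team of Fact Checkers: An Asymptotically Sharp Bound for Independent Stories and Memoryless Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that let users flag misinformation pass suspicious stories to fact checkers. Scheduling methods based on stochastic control give each story its own checking intensity, which presumes that a checker is available whenever one is called. A real team has a fixed size, and a viral story keeps spreading while it waits.

We show that a few spare checkers make up for this. We assume that stories are independent, and that verification is interruptible and needs an exponential amount of work with a common mean. Exposures, flags and nonnegative losses are otherwise arbitrary. Take any intensities that keep at most $k$ checkers busy in expectation at every time. Our online algorithm, Pace, implements them with a fixed team of $m=k+\Delta$ checkers, for $k\ge1$ and $\Delta\ge2$. It increases the probability that any story is unverified at any time by a factor of at most
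$$\frac{\Delta}{\Delta-1}+O\Big(\frac{\log^{3/2}m}{\sqrt m}\Big).$$
The leading constant is optimal as $k\to\infty$, and with one spare checker no finite factor is possible. For finite-state Markov stories over a finite horizon, a linear program then yields a policy for $k+\Delta$ checkers whose loss is within the same factor of the best policy for $k$ checkers.

## 1 Introduction

User flags tell a social networking site which stories deserve suspicion, but a verdict still takes the time of a professional. Kim, Tabibian, Oh, Schölkopf and Gomez-Rodriguez [9] cast the choice of what to verify, and when, as the control of survival processes. Their algorithm, Curb, checks each story with an intensity computed from its own exposures and flags.

Their problem separates across stories because verification is instantaneous and scarcity enters only as a penalty. A platform, however, has a finite team whose members take time. Imposing this constraint raises three difficulties.

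*— Stories compete:* the state of the control problem now includes the histories of all unverified stories.

*— Rare failures matter:* exposures may grow exponentially, so the loss can be governed by tiny survival probabilities. Scaling all intensities by $1-\epsilon$ turns a survival probability $S$ into $S^{1-\epsilon}$, which is larger by an unbounded factor.

*— Lost time is not recovered:* a story that already needs a checker's full attention cannot make up for an interruption.

**Our approach.** We compare a fixed team with an *elastic* workforce, which may have any size as long as its expected size is at most $k$ at every time. An elastic workforce can treat stories separately, as in [9], and is at least as good as a team of $k$.

Assume independent stories and interruptible, exponential verification with a common mean. Let $\rho(k,\Delta)$ be the worst ratio, over all cascades and losses, between the optimal loss of a team of $k+\Delta$ and that of the elastic workforce. For integers $k\ge1$ and $\Delta\ge2$, we prove
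$$\rho(k,1)=\infty,\qquad \sup_k\rho(k,2)<\infty,\qquad \lim_{k\to\infty}\rho(k,\Delta)=\frac{\Delta}{\Delta-1}.\tag{1}$$
Moreover, the number of spare checkers needed for a ratio of $1+\epsilon$ is bounded in terms of $\epsilon$ alone. It does not grow with the team, the number of stories, the horizon or the virality. The upper bound rests on two ideas:

I. All stories follow their intensities on one shared clock, which runs late when the team is busy. In clock time, they remain exactly independent. Stories that need sustained attention leave the clock and get a checker of their own.

II. However the intensities react to flags and exposures, the exponential moments of the backlog are at most those of an M/M/1 queue.

### 1.1 Related work

Tschiatschek et al. [13] allow a fixed number of checks per epoch and focus on learning users' flagging accuracy. The closest work is by Gocmen et al. [5], who schedule content reviews under Markovian holding costs. They prove an additive gap of $\tilde O(\sqrt N)$ in a system of size $N$. Their model has discrete time and a random number of servers, so neither result contains the other. Our guarantee is multiplicative, holds story by story, and needs neither stationarity nor bounded costs.

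Relaxing a capacity constraint to its expectation goes back to Whittle [15]. Hong et al. [7] convert single-arm policies into restless bandit policies by following independent virtual processes. We share that strategy. Their loss is additive and scales with the largest reward. For holding costs that grow with age, Van Mieghem [14] proves optimality in heavy traffic, and Li et al. [11] derive an index heuristic. We know of no earlier multiplicative guarantee for arbitrary stochastic holding costs.

Comparison with a benchmark that has fewer resources follows Kalyanasundaram and Pruhs [8]. A bounded number of spare servers is the nondegenerate slowdown regime [1, 2]. We also borrow virtual time [12], burstiness constraints [4], multimodularity of queues [6], Kingman's martingale bound [10] and the entropy method [3].

## 2 Problem formulation

In this section, we describe the stories and the checkers, and then reduce the elastic benchmark to per-story intensities.

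### 2.1 Data representation

There are finitely many stories. The *cascade* $\omega_s$ of story $s$ records whether it is fake, together with all the posts, exposures, reshares and flags it would generate if never verified. While the story is unverified, the platform observes the history $\mathcal H_s(t)$ of these events.

The cascades are independent. Their laws are arbitrary and may differ. In particular, posting times may be random, and the self-exciting exposures and Beta–Bernoulli flags of [9] are allowed, even when supercritical.

### 2.2 Fact checking process

Story $s$ needs an amount of work $\xi_s\sim\mathrm{Exp}(1)$, which is unknown and independent of everything else. A *policy* gives it effort $x_s(t)\in[0,1]$, with zero effort before posting and after verification. The story is verified at the first time $V_s$ at which $\int_0^t x_s$ reaches $\xi_s$. Thus effort is the intensity of verification.

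Fractional effort represents time sharing, and work may be interrupted. A policy may use all past observations and verdicts, and its own randomness.

### 2.3 The scheduling problem

The loss of a policy is
$$\mathbb E\sum_s\int \mathbf 1\{V_s>t\}\,C_s(dt),$$
where $C_s$ is any nonnegative measure determined by $\omega_s$. Examples are the count of exposures to a fake story, and the squared posterior misinformation rate with a terminal penalty used in [9].

A policy uses a *team of $m$* if $\sum_sx_s(t)\le m$ always. It has *load at most $k$* if $\mathbb E\sum_sx_s(t)\le k$ for almost every $t$. Let $\mathrm{OPT}_m$ and $\mathrm{ELA}_k$ be the respective infima of the loss. Clearly $\mathrm{ELA}_k\le\mathrm{OPT}_k$. We define $\rho(k,\Delta)$ as the supremum of $\mathrm{OPT}_{k+\Delta}/\mathrm{ELA}_k$ over instances with $0<\mathrm{ELA}_k<\infty$.

**Definition 1.** A *plan* is a family of intensities $u_s(t)\in[0,1]$, where $u_s(t)$ is determined by $\mathcal H_s(t)$ and vanishes before posting. Write
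$$U_s(t)=\int_0^tu_s(y)\,dy,\qquad S_s(t)=e^{-U_s(t)}.$$
Its load at time $t$ is $\sum_s\mathbb E[u_s(t)S_s(t)]$, and its loss is $L(u)=\sum_s\mathbb E\int S_s\,dC_s$.

**Proposition 2.** *Every policy has the same loss and load as some plan. Hence $\mathrm{ELA}_k$ is the infimum of $L(u)$ over plans of load at most $k$.*

*Proof.* Let $x_s^\infty$ be the effort that $s$ would receive if $\xi_s=\infty$, and let $X_s$ be its integral. Then $V_s>t$ if and only if $\xi_s>X_s(t)$. Set
$$S_s(t)=\mathbb E[e^{-X_s(t)}\mid\omega_s],\qquad u_s(t)=\frac{\mathbb E[x_s^\infty(t)e^{-X_s(t)}\mid\omega_s]}{S_s(t)}.$$
These expectations integrate out variables independent of $\omega_s$, so they depend only on $\mathcal H_s(t)$. We have $u_s\in[0,1]$ and $S_s'=-u_sS_s$. Finally, $\mathbb P(V_s>t\mid\omega_s)=S_s(t)$ and $\mathbb Ex_s(t)=\mathbb E[u_s(t)S_s(t)]$. ∎

## 3 Proposed algorithm

We first modify the plan of each story separately, and then schedule all stories together. Fix an integer $m\ge3$ and a plan of load at most $k$, where $k>0$ is real and $\Delta=m-k\ge3/2$. Set
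$$\gamma=\frac1m,\qquad b=4\log m,\qquad \eta=9\sqrt{\frac{\log m}{m}},\qquad \phi=8\eta(b+1),\qquad \varepsilon_m=\frac{\log^{3/2}m}{\sqrt m}.$$
Constants in $O(\cdot)$ are absolute. Let $m_0\ge9$ be a sufficiently large absolute constant, so that in particular $\phi\le1$ for $m\ge m_0$.

### 3.1 Preparing one story

We drop the index $s$ when possible. Recent demand for attention is measured by
$$B(t)=\max_{0\le y\le t}\{U(t)-U(y)-\gamma(t-y)\}.$$
Draw $\beta_s$ uniformly from $[0,1]$, independently for each story. The *escalation time* $\zeta_s\in(0,\infty]$ is the first time $B_s$ reaches $b+\beta_s$. By construction,
$$U(t)-U(y)\le\min\{t-y,\ b+1+\gamma(t-y)\}\qquad(y\le t\le\zeta).\tag{2}$$

**Lemma 3.** *Given $\omega_s$, the time $\zeta_s$ has no finite atoms. Moreover,*
$$\sum_s\mathbb E[S_s(\zeta_s);\ \zeta_s\in dt]\le\alpha\,dt,\qquad\text{where }\alpha=\frac{m^2}{m^4-1}.$$

*Proof.* For $y\le t$, differentiating in $y$ shows that
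$$e^{U(t)-U(y)-\gamma(t-y)}-1\le\int_y^tu(z)e^{U(t)-U(z)-\gamma(t-z)}dz.$$
Maximize over $y$ and multiply by $S(t)$ to get
$$S(t)(e^{B(t)}-1)\le\int_0^tu(z)S(z)e^{-\gamma(t-z)}dz.$$
The expected right sides sum to at most $k/\gamma\le m^2$. Therefore $\sum_s\mathbb E[S_s(t)\mathbf 1\{B_s(t)\ge b\}]\le\alpha$.

Given $\omega_s$, the distribution function of $\zeta_s$ is $\min\{1,(\max_{y\le t}B_s(y)-b)^+\}$. It is 1-Lipschitz, and locally constant where $B_s(t)<b$. Its density is thus at most $\mathbf 1\{B_s(t)\ge b\}$. ∎

A late clock must be able to run fast, so we also move the intensities away from 1. For $m\ge m_0$, define
$$G(t)=\eta\int_0^tu(y)S(y)e^{-(1-\eta)(t-y)}dy,\qquad \hat S=S+G,\qquad \hat u=(1-\eta)\frac{uS+G}{S+G},$$
and let $\hat U$ be the integral of $\hat u$.

**Lemma 4.** *For $m\ge m_0$, the family $\hat u$ is a plan of load at most $k$, with $\hat u\le1-\eta$ and $e^{-\hat U}=\hat S$. On $[0,\zeta]$ we have $S\le\hat S\le(1+\phi)S$.*

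*Proof.* Differentiating gives $-\hat S'=(1-\eta)(uS+G)=\hat u\hat S$. The bound on $\hat u$ follows from $u\le1$. Since $\sum_s\mathbb EG_s\le\eta k/(1-\eta)$, the load is at most $(1-\eta)k+\eta k=k$.

For $t\le\zeta$, Eq. (2) and $\eta+\gamma\le1/2$ give
$$\frac{G(t)}{S(t)}\le\eta\int_0^{2(b+1)}e^{\eta x}dx+\eta\int_{2(b+1)}^\infty e^{b+1-x/2}dx\le\eta\big(2e(b+1)+2\big)\le\phi.\qquad∎$$

### 3.2 Scheduling multiple stories

> **Algorithm 1: Pace**
>
> **Input:** a team size $m$ and a plan $u$.
>
> **If $m\ge m_0$,** keep a clock $\tau(t)\le t$, with $\tau(0)=0$.
>
> 1. An unverified story is *regular* until the clock reaches $\zeta_s$, and *escalated* afterwards. Let $Z(t)$ count the escalated unverified stories.
> 2. At clock reading $y$, let $D(y)$ be the sum of $\hat u_s(y)$ over regular stories. Let $A(y)=\max\{D(y),(1-\eta)m\}$.
> 3. Advance the clock at speed $\tau'(t)=(m-Z(t))/A(\tau(t))$, capped at 1 when $\tau(t)=t$.
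> 4. Give effort $\hat u_s(\tau(t))\tau'(t)$ to each regular story, and effort 1 to each escalated story.
>
> **If $m<m_0$,** sample a time $\sigma_s$ with intensity $u_s$. Put story $s$ in a queue at time $\min\{\sigma_s,\zeta_s\}$. The $m$ checkers serve this queue in order of arrival.

Step 3 has the following precise meaning. While $Z<m$ is constant, the lag $t-\tau$, as a function of the clock reading, has drift $A/(m-Z)-1$ and is reflected at zero. While $Z=m$, the clock stands still.

The algorithm uses only past observations, because $\tau(t)\le t$. Finite escalation times are almost surely distinct, and they are reached only while $Z<m$. Hence $Z\le m$. Regular stories use total effort $D\tau'\le m-Z$. Each receives effort at most 1, since
$$\tau'\le1/(1-\eta).\tag{3}$$
So Pace is a policy for a team of $m$.

When the clock reads $y$, a regular story has received exactly $\hat U_s(y)$ units of work. Consequently,
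$$D(y)=\sum_sd_s(y),\qquad d_s(y)=\hat u_s(y)\,\mathbf 1\{y<\zeta_s,\ \hat U_s(y)<\xi_s\}.$$
The work left at escalation is described by the measure $E_s=(\xi_s-\hat U_s(\zeta_s))^+\delta_{\zeta_s}$, which is zero if $\zeta_s=\infty$. The pairs $(d_s,E_s)$ do not depend on the clock's speed, and they are independent across stories.

Call a random measure *memoryless* if it is distributed as
$$\int_0^\xi\delta_{\pi(v)}\,dv,$$
where $\xi\sim\mathrm{Exp}(1)$ and $\pi:[0,\infty)\to[0,\infty]$ is a random nondecreasing map independent of $\xi$. Mass at infinity is discarded.

The measure $d_s(y)\,dy$ is memoryless, with $\pi(v)=\inf\{y:\hat U_s(\min\{y,\zeta_s\})>v\}$. So is $E_s$, with a constant map $\pi$, because the residual work of an escalated story is again exponential.

For a fixed $T\ge0$, the backlog of a measure $Y$ served at rate $c$ is
$$Q_c(Y)=\sup_{0\le y\le T}\{Y([y,T])-c(T-y)\}.$$
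Lemmas 10 and 11 in the Appendix bound such backlogs. We use them to control the lag.

**Lemma 5.** *Let $m\ge m_0$ and $3/2\le\Delta\le\sqrt m$. Fix a story $s$, condition on $(\omega_s,\beta_s)$, and set $\xi_s=\infty$. Fix a finite $T\le\zeta_s$, and let $T+w$ be the first time the clock reads $T$. Then*
$$\mathbb E\,e^{w/(1-\eta)}\le(1+O(\eta))\frac{\Delta}{\Delta-1}.$$

*Proof.* Let $t_0\le T$ be the last time in $[0,T+w]$ with $\tau(t_0)=t_0$. On $(t_0,T+w)$ we have $A(\tau)\tau'=m-Z$ almost everywhere. Integrating gives
$$mw=\int_{t_0}^T(A(y)-m)\,dy+\int_{t_0}^{T+w}Z(t)\,dt.\tag{4}$$

*Escalated work.* Let $E=\sum_{j\ne s}E_j$. Let $t_1\le t_0$ be the smallest time such that $Z\ge1$ on $(t_1,t_0)$, and put $y_1=\tau(t_1)$. All escalated work done during $[t_1,T+w]$ belongs to stories $j\ne s$ with $\zeta_j\in[y_1,T]$. At least $t_0-t_1$ of it is done before $t_0$. By (3), $t_0-t_1\ge\gamma(t_0-y_1)$. Hence
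$$\int_{t_0}^{T+w}Z\le E([y_1,T])-\gamma(t_0-y_1)\le Q_\gamma(E)+\gamma(T-t_0).\tag{5}$$

*Regular work.* Define
$$\tilde D=\sum_{j\ne s}d_j+k-\sum_{j\ne s}\mathbb Ed_j,\qquad H=\frac{\eta m}3,\qquad \psi(x)=\frac{((k-H-x)^+)^2}{4H}.$$
By Lemma 4, $D\le\hat u_s+\tilde D$. Since $\Delta\le\sqrt m\le H$, we have $(1-\eta)m\le k-2H$. Also $(k-2H-x)^+\le\psi(x)$. Therefore
$$A\le\hat u_s+\tilde D+\psi(\tilde D).\tag{6}$$
By Lemma 4 and (2),
$$\int_{t_0}^T\hat u_s=\log\frac{\hat S_s(t_0)}{\hat S_s(T)}\le b+2+\gamma(T-t_0).\tag{7}$$

*Combining the bounds.* Substituting (5)–(7) into (4) yields
$$mw\le b+2+W_1+W_2+W_3,$$
where
$$W_1=Q_{m-3\gamma}(\tilde D\,dy),\qquad W_2=Q_\gamma(\psi(\tilde D)\,dy),\qquad W_3=Q_\gamma(E).$$
These terms satisfy the following bounds.

- By Lemma 10, $\mathbb Ee^{\lambda W_1}\le(1-\lambda/\theta)^{-1}$ for $0<\lambda<\theta$, where $\theta=(\Delta-3\gamma)/(m-3\gamma)$.
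- By Lemma 11, $\mathbb Ee^{\eta W_2/24}\le4$.
- By Lemmas 3 and 4, the mean of $E$ has density at most $2\alpha\le\gamma/4$. Lemma 10 then gives $\mathbb Ee^{W_3/2}\le3$.

Let $\lambda_0=1/((1-\eta)m)$. Choose the weights $p_2=24\lambda_0/\eta$, $p_3=2\lambda_0$ and $p_1=1-p_2-p_3$. Since $\eta^2m=81\log m$, each of $p_2$, $p_3$ and $\lambda_0(b+2)$ is $O(\eta)$. For $m_0$ large enough,
$$\frac{\lambda_0}{p_1\theta}\le\frac{1+O(\eta)}{\Delta}\le\frac34.$$
Hölder's inequality with exponents $1/p_i$ now gives
$$\mathbb Ee^{\lambda_0mw}\le e^{\lambda_0(b+2)}\Big(1-\frac{\lambda_0}{p_1\theta}\Big)^{-p_1}4^{p_2}3^{p_3}\le(1+O(\eta))\frac\Delta{\Delta-1}.\qquad∎$$

We can now prove the main result.

**Theorem 6.** *Assume independent cascades and interruptible $\mathrm{Exp}(1)$ work, as in Section 2. Let $m\ge3$ be an integer, $k>0$ and $\Delta=m-k\ge3/2$. Given any plan of load at most $k$, Pace uses a team of $m$, and for every story $s$ and time $t$,*
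$$\mathbb P(V_s>t\mid\omega_s)\le\Big(\frac\Delta{\Delta-1}+O(\varepsilon_m)\Big)S_s(t).$$
*In particular, its loss is at most this factor times $L(u)$, simultaneously for all loss measures $C_s$.*

*Proof.* For $m<m_0$, Lemma 12 bounds the ratio by an absolute constant. This is $O(\varepsilon_m)$ on that finite range.

Let $m\ge m_0$. Pace does not depend on $k$, so if $\Delta>\sqrt m$ we may raise $k$ to $m-\sqrt m$. This changes the bound by $O(m^{-1/2})$. We therefore assume $\Delta\le\sqrt m$.

Condition on $(\omega_s,\beta_s)$. Let $X$ be the work that $s$ would receive by time $t$ if $\xi_s=\infty$. The conditional probability that $V_s>t$ is $\mathbb Ee^{-X}$. Put $T=\min\{t,\zeta_s\}$ and let $w$ be as in Lemma 5. Note that $S_s(y)\le S_s(t)e^{t-y}$ for $y\le t$, since $u_s\le1$.

Suppose first that $\tau(t)<T$. By (3), $T+w\ge t+(1-\eta)(T-\tau(t))$, which implies $w\ge(1-\eta)(t-\tau(t))$. By Lemma 4,
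$$e^{-X}=\hat S_s(\tau(t))\le(1+\phi)S_s(t)e^{t-\tau(t)}\le(1+\phi)S_s(t)e^{w/(1-\eta)}.$$

Suppose instead that $\tau(t)\ge T$. Either $T=t$ and $w=0$, or the story has had full effort since time $T+w$. In both cases,
$$e^{-X}=\hat S_s(T)e^{-(t-T-w)}\le(1+\phi)S_s(t)e^{w}.$$

Apply Lemma 5 and average over $\beta_s$. Since $\phi+\eta=O(\varepsilon_m)$ and $\Delta/(\Delta-1)\le3$, the survival bound follows. Integrating it against $C_s$ gives the bound on the loss. ∎

Because $m\ge\Delta$, the factor tends to 1 as $\Delta\to\infty$, uniformly in $k$.

### 3.3 Optimizing the plan

Theorem 6 lets us avoid the joint state space of the stories. Call an instance *finite-state* if:

- the horizon consists of finitely many steps of length $h$;
- each story is an observed finite Markov chain, with known initial law and transition matrices $P_{s,j}$, whose state is constant within each step and shows whether it has been posted;
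- an unverified story in state $x$ during step $j$ incurs loss at rate $c_s(j,x)\ge0$.

The rate $c_s$ may be a posterior misinformation rate. By subdividing steps, we may assume $h\le m^{-2}$.

**Corollary 7.** *Consider a finite-state instance, with integers $k\ge1$ and $\Delta\ge2$, and let $m=k+\Delta$. A linear program of size polynomial in the numbers of stories, states and steps gives a plan on which Pace has loss at most*
$$\Big(\frac\Delta{\Delta-1}+O(\varepsilon_m)\Big)\mathrm{ELA}_k\le\Big(\frac\Delta{\Delta-1}+O(\varepsilon_m)\Big)\mathrm{OPT}_k.$$

*Proof.* Let $y_s(j,x)$ represent the probability of starting step $j$ unverified and in state $x$. Let $z_s(j,x)$ represent the part of this probability that is verified during the step. Minimize $h\sum_{s,j,x}c_s(j,x)y_s(j,x)$ subject to
$$0\le z_s\le(1-e^{-h})y_s,\qquad \sum_{s,x}z_s(j,x)\le kh,\qquad y_s(j+1,\cdot)=(y_s-z_s)(j,\cdot)P_{s,j}.$$
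Here $y_s(0,\cdot)$ is the initial law, and $z_s=0$ in unposted states.

Every plan of load at most $k$ gives a feasible point. Its objective is at most $e^hL(u)$, because survival falls by at most a factor $e^h$ within a step.

Conversely, given an optimal solution, set $u=-h^{-1}\log(1-z/y)\in[0,1]$, with $u=0$ when $y=0$. This plan reproduces $y$, and its loss is at most the objective. Since $uy\le z/(1-e^{-h})\le z(1+h)/h$, its load is at most $k(1+h)\le k+1/m$. Apply Theorem 6 with $\Delta-1/m\ge5/3$ in place of $\Delta$. ∎

Without spare checkers, we obtain an additive bound of the square-root type found in [5, 7].

**Corollary 8.** *Let $L_0<\infty$ be the loss without fact checking, and let $m\ge3$. For any plan $u$ of load at most $m$, a team of $m$ can achieve loss at most $L(u)+O(\varepsilon_m)L_0$.*

*Proof.* The survival functions $(1-m^{-1/2})S_s+m^{-1/2}$ define a plan of load at most $m-\sqrt m$ and loss at most $L(u)+m^{-1/2}L_0$. Apply Theorem 6 with $\Delta=\sqrt m$, and use $L(u)\le L_0$. ∎

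## 4 Solution quality

We now show that no algorithm improves the leading constant, even when all stories are fake and grow at a known exponential rate.

**Theorem 9.** *Let $k,\Delta\ge1$ be integers and $m=k+\Delta$. Let $p$ be the stationary probability of waiting in an M/M/$m$ queue with arrival rate $k$ and service rate 1. Then $\rho(k,1)=\infty$, and for $\Delta\ge2$,*
$$1+\frac p{\Delta-1}\le\rho(k,\Delta)\le1+\frac1{\Delta-1}+O(\varepsilon_m).$$
*For fixed $\Delta$, we have $p\to1$ as $k\to\infty$. In particular, (1) holds.*

*Proof.* The upper bound follows from Proposition 2 and Theorem 6.

For the lower bound, fix $r\in(0,1)$. Post $n$ stories at independent uniform times $a_s\in[0,n/k]$. Let $C_s$ have a unit atom at $a_s$ and density $re^{r(t-a_s)}$ afterwards, so that story $s$ costs $e^{r(V_s-a_s)}$. The plan with full effort from posting onwards has load at most $k$. Hence $\mathrm{ELA}_k\le n/(1-r)$.

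Let $N_a(t)$ count the stories posted by time $\min\{a,t\}$ that are unverified at time $t$. The total cost equals
$$n+r\int_0^\infty\Big(N_t(t)+r\int_0^\infty e^{rx}N_{t-x}(t)\,dx\Big)dt.$$
Under any policy for a team of $m$, the process $N_a$ has the same arrivals, and it decreases with intensity at most $\min\{m,N_a\}$. Serving in order of arrival attains this intensity for every $a$. Coupling departures by thinning shows that this policy minimizes every $\mathbb EN_a(t)$, and is therefore optimal.

Under this policy, consider one story and discard all stories posted more than $K$ time units before it. This can only shorten its wait. As $n\to\infty$, the remaining earlier arrivals converge to a Poisson process of rate $k$ on a window of length $K$. As $K\to\infty$, the resulting wait converges in law to the stationary M/M/$m$ wait. That wait is zero with probability $1-p$, and otherwise exponential with rate $\Delta$.

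The story's own work is independent of its wait. Fatou's lemma thus gives
$$\liminf_{n\to\infty}\frac{\mathrm{OPT}_m}{n}\ge\frac1{1-r}\Big(1+\frac{pr}{\Delta-r}\Big).$$
Divide by $1/(1-r)$ and let $r\uparrow1$. This proves the lower bound, including the case $\Delta=1$.

Finally, for $N\sim\mathrm{Poisson}(k)$, Erlang's formula reads
$$\frac1p=1+\frac\Delta m\cdot\frac{\mathbb P(N<m)}{\mathbb P(N=m)}.$$
For fixed $\Delta$, Stirling's formula gives $\mathbb P(N=m)\sim(2\pi k)^{-1/2}$. Hence $p\to1$. ∎

## 5 Conclusions

For independent stories and interruptible memoryless verification, intensities may be designed one story at a time under a constraint on expected load. Two spare checkers then implement them within a constant factor. With $\Delta\ge2$ spare checkers, the best possible factor for large teams is $\Delta/(\Delta-1)$. The proofs use nothing specific to misinformation, so they apply to any independent jobs with stochastic holding costs and the same service model.

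The result has limits. The constants are not optimized and $m_0$ is very large, so the sharp factor is an asymptotic statement, and we make no empirical claim. Sharpness is relative to the elastic benchmark. We do not show that an efficient algorithm needs spare checkers to approximate $\mathrm{OPT}_k$. Dependent stories and non-exponential verification remain open. So does the question of whether the lower bound in Theorem 9 is exact for every $k$.

## Appendix

**Lemma 10.** *Let $Y_1,\dots,Y_n$ be independent memoryless measures, and let $\mu$ be a deterministic nonnegative measure. Suppose $\mu+\sum_j\mathbb EY_j\le\kappa\,dy$, where $0<\kappa<c$. Put $\theta=1-\kappa/c$. Then, for $0<\lambda<\theta$,*
$$\mathbb E\exp\Big(\lambda Q_c\big(\mu+\textstyle\sum_jY_j\big)\Big)\le\frac\theta{\theta-\lambda}.$$

*Proof.* Restrict all measures to $[0,T]$. The functional $g=e^{\lambda Q_c}$ is nondecreasing and convex. By enlarging $\mu$, we may assume that the total mean is exactly $\kappa\,dy$. We will replace each summand by a compound Poisson measure without decreasing $\mathbb Eg$.

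*Adding an atom.* Fix a finite measure $Y_0$ and a point $z\in[0,T]$. Let $P$ and $R$ be the suprema of $e^{\lambda(Y_0([y,T])-c(T-y))}$ over $y\le z$ and over $y>z$, with $R=0$ if $z=T$. Then
$$\Gamma_z(a):=g(Y_0+a\delta_z)=\max\{Pe^{\lambda a},R\}.$$
If $Y'$ has mass $a'$ and is supported on $[z,T]$, then
$$g(Y_0+Y'+a\delta_z)=\max\{Pe^{\lambda(a+a')},R'\},$$
where $R'\in[R,Re^{\lambda a'}]$ does not depend on $a$. The increase of this maximum from $0$ to $a$ is nonincreasing in $R'$. Evaluating it at the two extreme values of $R'$ gives
$$\Gamma_z(a)-\Gamma_z(0)\ \le\ g(Y_0+Y'+a\delta_z)-g(Y_0+Y')\ \le\ \Gamma_z(a'+a)-\Gamma_z(a').\tag{8}$$
For $z>T$, set $\Gamma_z\equiv g(Y_0)$. Write $\Gamma_z'$ for the right derivative. For $\xi\sim\mathrm{Exp}(1)$, integration by parts and $\lambda<1$ give
$$f(z):=\mathbb E\Gamma_z(\xi)-\Gamma_z(0)=\mathbb E\Gamma_z'(\xi).$$

*Adding a memoryless measure.* Let $Y=\int_0^\xi\delta_{\pi(v)}dv$. The function $\Lambda(v)=g(Y_0+\int_v^\xi\delta_{\pi(v')}dv')$ is Lipschitz on $[0,\xi]$.

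Suppose $\pi(v)\le T$. Moving the mass indexed by $[v-a,v]$ forward to $\pi(v)$ can only increase $g$. The mass indexed by $[v,\xi]$ lies at or after $\pi(v)$ and totals at most $\xi-v$. The right inequality in (8) and the convexity of $\Gamma_{\pi(v)}$ therefore give
$$\Lambda(v-a)-\Lambda(v)\le\Gamma_{\pi(v)}(\xi-v+a)-\Gamma_{\pi(v)}(\xi-v).$$
If $\pi(v)>T$, then $\Lambda$ is constant to the right of $v$. In both cases, $-\Lambda'(v)\le\Gamma'_{\pi(v)}(\xi-v)$ for almost every $v$.

Given $\xi>v$, the residual $\xi-v$ is again $\mathrm{Exp}(1)$. Integrating over $v$ thus yields
$$\mathbb Eg(Y_0+Y)-g(Y_0)\le\mathbb E\int_0^\infty e^{-v}f(\pi(v))\,dv=\int f\,d(\mathbb EY).$$

*Replacement.* Let $\Pi$ have independent $\mathrm{Exp}(1)$ atoms at the points of a Poisson process with mean measure $\mathbb EY$. Add these atoms from the latest to the earliest. The left inequality in (8) gives
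$$\mathbb Eg(Y_0+\Pi)-g(Y_0)\ge\int f\,d(\mathbb EY).$$
Conditioning on the other summands, we may therefore replace each $Y_j$ in turn by such a measure. By Jensen's inequality, we may do the same for $\mu$.

The result is a compound Poisson measure $\Pi^*$ with rate $\kappa$ and $\mathrm{Exp}(1)$ atoms. Since $\kappa\theta/(1-\theta)=c\theta$, the process $\exp(\theta(\Pi^*([T-x,T])-cx))$ is a martingale in $x$ with mean 1. The maximal inequality gives $\mathbb P(Q_c(\Pi^*)>q)\le e^{-\theta q}$, as in [10]. Integrating this tail completes the proof. ∎

**Lemma 11.** *With the assumptions of Lemma 5 and the notation of its proof,*
$$\mathbb E\exp\Big(\frac\eta{24}\,Q_\gamma\big(\psi(\tilde D)\,dy\big)\Big)\le4.$$

*Proof.* We use the following case of [3, Theorem 5]. Let $F\ge0$ be a bounded function of independent variables. Let $F^{(j)}$ be its value when the $j$th variable is resampled, and let $\mathbb E'$ average over the resampling. If $\sum_j\mathbb E'[((F-F^{(j)})^+)^2]\le aF$, then
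$$\log\mathbb Ee^{\lambda F}\le\frac{\lambda\,\mathbb EF}{1-a\lambda}\qquad(0<\lambda<1/a).\tag{9}$$

We also use Hardy's inequality in the following form. For memoryless $Y$ and bounded $f\ge0$, with $f(\infty)=0$,
$$\mathbb E\Big(\int f\,dY\Big)^2\le4\int f^2\,d(\mathbb EY).\tag{10}$$
To see this, set $\Phi(v)=\int_0^vf(\pi(v'))\,dv'$. Integration by parts gives $\mathbb E\Phi(\xi)^2=2\,\mathbb E[f(\pi(\xi))\Phi(\xi)]$, and Cauchy–Schwarz gives (10).

For an interval $I\subseteq[0,T]$, let $F=\int_I\psi(\tilde D(y))\,dy$. This is a function of the independent processes $d_j$, $j\ne s$. Since $\psi$ is convex and nonincreasing, replacing $d_j$ by an independent copy $d_j^*$ gives
$$F-F^{(j)}\le\int_I|\psi'(\tilde D(y))|\,d_j^*(y)\,dy.$$
By (10) and the identity $(\psi')^2=\psi/H$,
$$\sum_j\mathbb E'[((F-F^{(j)})^+)^2]\le4k\int_I\psi'(\tilde D)^2\,dy=\frac{4k}HF\le\frac{12}\eta F.$$

Each $d_j(y)$ lies in $[0,1]$, so Chernoff's bound gives
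$$\mathbb P(\tilde D(y)<k-H)\le e^{-H^2/(2m)}=m^{-9/2}.$$
As $\psi(\tilde D)\le m^2$, it follows that $\mathbb EF\le m^{-5/2}|I|\le\gamma|I|/4$. With $\lambda=\eta/24$, Eq. (9) now gives $\mathbb Ee^{\lambda F}\le e^{\lambda\gamma|I|/2}$.

Choose $\ell$ with $e^{\lambda\gamma\ell/2}=2$. Split the supremum defining $Q_\gamma$ according to $T-y\in[(i-1)\ell,i\ell]$. On the $i$th piece, bound the integral by the one over $[\max\{0,T-i\ell\},T]$, and bound $\gamma(T-y)$ below by $\gamma(i-1)\ell$. Then
$$\mathbb Ee^{\lambda Q_\gamma}\le\sum_{i\ge1}2^i\,4^{-(i-1)}=4.\qquad∎$$

**Lemma 12.** *For every $m\ge3$ and $\Delta\ge3/2$, the queueing rule at the end of Algorithm 1 satisfies*
$$\mathbb P(V_s>t\mid\omega_s)\le(26+10b)\,S_s(t).$$

*Proof.* Let $R_j=\min\{\sigma_j,\zeta_j\}$. These times are independent of each other and of the work requirements. By Lemma 3, their densities sum to at most $k+\alpha\le k+1/4$.

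Condition on $(\omega_s,\beta_s,\sigma_s)$, and suppose $R_s=y\le t$. If $J$ other stories are waiting or in service at time $y$, the wait $W$ of story $s$ is a sum of $(J-m+1)^+$ independent exponentials of rate $m$.

Over time, $(J-m+1)^+$ rises by at most one per arrival, and it falls at rate $m$ whenever it is positive. Using a common Poisson clock for departures, it is bounded by the length of a single-server queue of speed $m$ with the same arrivals. Hence $W$ is stochastically at most $Q_m(\sum_{j\ne s}\xi_j\delta_{R_j})/m$, with the backlog taken at time $y$. Lemma 10 with $\lambda=1/m$ gives
$$\mathbb Ee^W\le\frac{\Delta-1/4}{\Delta-5/4}\le5.$$
So the conditional probability that $V_s>t$ is at most $5e^{-(t-y)}$.

Now average over $\sigma_s$, and put $T=\min\{t,\zeta_s\}$. We obtain
$$\mathbb P(V_s>t\mid\omega_s,\beta_s)\le S_s(t)+5S_s(T)e^{-(t-T)}+5\int_0^Tu_s(y)S_s(y)e^{-(t-y)}dy.$$
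The three terms cover no referral by time $t$, referral at $\zeta_s$, and referral at $\sigma_s$.

The second term is at most $5S_s(t)$. By (2) and $\gamma\le1/2$, the integrand in the third is at most $S_s(t)\min\{1,e^{b+1-(T-y)/2}\}$. The integral is therefore at most $(2b+4)S_s(t)$. Adding the three bounds and averaging over $\beta_s$ proves the lemma. ∎
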